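# How Fast Can Dice Learn? The Exponents of Generalized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of generalized boosting of Bressan et al. determines which cost-sensitive and multi-objective guarantees a learner can reach, up to an additive slack $\epsilon$. Its algorithms use $\widetilde O(1/\epsilon)$ examples for one cost and $\widetilde O(1/\epsilon^2)$ examples for several. We determine how far these bounds can be improved, for every guarantee and every class with finitely many labels.

At high confidence, the sample complexity is either infinite or of order $\epsilon^{-a}\ln(1/\delta)$ for a rational $a\in[0,2]$, up to a logarithmic factor when $0<a\le1$. Every rational exponent in this range occurs, although the data are noiseless and the constraints are linear. A single cost admits only the exponents $0$ and $1$. We characterize the exponent of a class by a finite game and a notion of shattering that combines cubes with stars. It follows that rates have boosting thresholds of their own: beating a critical exponent at one accuracy implies reaching the next lower exponent at all accuracies.

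**Keywords:** Boosting, multi-objective learning, sample complexity, lower bounds, list learning.

## 1 Introduction

A diagnostic test may have to keep false alarms below one limit and missed cases below another. Before building it, one wants to know whether the limits can be met and how much data this takes. Bressan et al. (2025a) developed a theory of boosting for such requirements. A *guarantee* $(\boldsymbol w,\boldsymbol z)$ consists of costs $w_1,\dots,w_r$ and limits $z_1,\dots,z_r$, and a learner must have loss at most $z_i+\epsilon$ under every $w_i$. They showed that boosting improves a guarantee until it reaches thresholds set by random guessing with dice. A companion paper (Bressan et al., 2025b) characterized the guarantees achievable for a given class through its $J$-cube dimensions.

Boosting therefore ends on a threshold, which is where the slack $\epsilon$ matters. For one cost, Bressan et al. (2025a) get within $\epsilon$ of the threshold with $\widetilde O(1/\epsilon)$ examples. Their general multi-objective result uses an equivalence between a guarantee and its scalarizations, and takes $\widetilde O(1/\epsilon^2)$ examples. Since labels are noiseless, one might expect the square to be an artifact. We ask:

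> *How many examples does it take to come within $\epsilon$ of a multi-objective guarantee?*

Our answer has three parts.

- *Every rational exponent occurs.* For each rational $a\in(0,2]$, some guarantee has sample complexity $\Theta(\epsilon^{-a}\ln(1/\delta))$, while each of its scalarizations needs no examples (Theorem A). So the square cannot be removed, and rates such as $\epsilon^{-4/3}$ and $\epsilon^{-1/5}$ can be optimal.
- *Every learnable class has a rational exponent.* We give a formula for it, with upper and lower bounds that match in the exponent (Theorem B). The cube dimensions determine exponents above $1$. The remaining range requires a finer notion of shattering.
- *Exponents can be boosted.* Each guarantee has finitely many critical exponents, and any rate between two of them improves to the lower one (Theorem C). In particular, a guarantee that coins can meet may still imply strong learning, if it is met with fewer examples than coins need.

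**Organization of the manuscript.** Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 constructs the examples. Appendix A discusses earlier work and the origin of the tools.

## 2 Main Results

We use the setting of Bressan et al. (2025a). The labels are $\mathcal Y=[k]$, and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is a nonempty class. The domain $\mathcal X$ is nonempty, and countable to avoid questions of measurability. A *cost* is a function $w:\mathcal Y^2\to[0,1]$ with $w(y,y)=0$, whose first argument is the prediction. We extend it linearly to *dice* $p\in\Delta_{\mathcal Y}$.

Fix costs $\boldsymbol w=(w_1,\dots,w_r)$ and $\boldsymbol z\in[0,1]^r$. For a target $f\in\mathcal F$ and a distribution $\mathcal D$ on $\mathcal X$, the *excess* of a predictor $h:\mathcal X\to\Delta_{\mathcal Y}$ is
$$\max_{i\le r}\ \big(\mathbb E_{x\sim\mathcal D}\,w_i(h(x),f(x))-z_i\big).$$
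Let $m_{\mathcal F}(\epsilon,\delta)$ be the least number of i.i.d. labeled examples with which some algorithm has excess at most $\epsilon$ with probability at least $1-\delta$, for all $f$ and $\mathcal D$. The algorithm may be randomized and may know $\epsilon$ and $\delta$.

### 2.1 Which exponents occur

A *scalarization* of $(\boldsymbol w,\boldsymbol z)$ is a single-cost guarantee $(\sum_i\alpha_iw_i,\sum_i\alpha_iz_i)$ with $\boldsymbol\alpha\in\Delta_r$. Bressan et al. (2025a) show that a guarantee is achievable exactly when all its scalarizations are. This equivalence does not preserve rates.

**Theorem A** (Every rational exponent). *For every rational $a\in(0,2]$ there are $k$ and $(\boldsymbol w,\boldsymbol z)$ such that both claims hold for $\mathcal F=\mathcal Y^{\mathbb N}$.*

- **The guarantee has exponent $a$:** *$m_{\mathcal F}(\epsilon,\delta)=\Theta(\epsilon^{-a}\ln(1/\delta))$ for all sufficiently small $\epsilon,\delta>0$.*
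- **Its scalarizations are free:** *each is met with no examples and no slack.*

### 2.2 The exponent of a class

Our learner attaches two lists to each point. The inner list usually contains the true label, and the outer list always does.

**Definition 1** (Types and patterns). A *type* is a pair $c=(J_c,E_c)$ with $J_c\subseteq E_c\subseteq\mathcal Y$ and $|E_c|\ge2$. It is *major* if $J_c\neq\emptyset$ and *minor* otherwise. A *pattern* $\pi$ is a set of types. Its *states* form the set
$$\Omega=\{\star\}\cup\{(c,y):c\in\pi,\ y\in E_c\},\qquad d=|\Omega|.$$
A state $(c,y)$ is *rare* if $y\notin J_c$. All other states are *common*, and they form $\Omega^\circ$.

The state $\star$ represents points whose label is known. Given one die per type, $P=(p_c)_{c\in\pi}$, and $Q\in\Delta_\Omega$, put
$$e(P,Q)=\max\Big\{0,\ \max_{i\le r}\Big(\sum_{(c,y)}Q(c,y)\,w_i(p_c,y)-z_i\Big)\Big\}.$$
In the dice game of Bressan et al. (2025a), the predictor sees the label distribution exactly. We let it see only an approximation. Write $H^2(Q,Q')=\sum_{o\in\Omega}(\sqrt{Q(o)}-\sqrt{Q'(o)})^2$, and recall that $H^2/2\le\mathrm{TV}\le H$.

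**Definition 2** (Modulus). For $s\ge0$, let
$$\rho_\pi(s)=\sup_{Q_0\in\Delta_{\Omega^\circ}}\ \min_P\ \max_{Q\in\Delta_\Omega:\ H^2(Q,Q_0)\le s}e(P,Q).$$

**Fact 3** (Exponent of a pattern). *Exactly one of the following holds, and it defines $a(\pi)$.*

- *$\rho_\pi(s)=0$ for some $s>0$. Then $a(\pi)=0$.*
- *$\rho_\pi(s)=\Theta(s^{1/a})$ as $s\to0$, for a rational $a\in(0,2]$. Then $a(\pi)=a$.*
- *$\rho_\pi(0)>0$. Then $a(\pi)=\infty$.*

*Proof.* The function $\rho_\pi$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on $(0,1)$ either vanishes near $0$ or equals $(C+o(1))s^b$ with $C\ne0$ and $b$ rational (see van den Dries and Miller, 1996). Since $e(P,\cdot)$ is $1$-Lipschitz in total variation, $\rho_\pi(s)\le\rho_\pi(0)+\sqrt s$. So $\rho_\pi(0)=0$ forces $b\ge1/2$. ∎

Next we define the patterns present in a class. For a list $T$ of labeled examples, let $\mathcal F_T(x)=\{f(x):f\in\mathcal F\text{ is consistent with }T\}$.

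**Definition 4** (Shattering). A *frame of size $n$* for $\pi$ consists of one labeled example, called the *anchor*, and $n$ *slots* for each major type. Slot $j$ has type $c(j)$ and holds a point $x_j$. A *labeling* $\sigma$ assigns a label $\sigma_j\in J_{c(j)}$ to each slot. Let $T_\sigma$ list the anchor and all $(x_j,\sigma_j)$, and let $T_\sigma^{-j}$ omit slot $j$. The labeling is *open* if:

1. some $f\in\mathcal F$ is consistent with $T_\sigma$;
2. $E_{c(j)}\subseteq\mathcal F_{T_\sigma^{-j}}(x_j)$ for every slot $j$;
3. for every minor $c\in\pi$, some $x\in\mathcal X$ has $E_c\subseteq\mathcal F_{T_\sigma}(x)$.

The class *shatters* $\pi$ if for every $n\ge1$ some frame of size $n$ has only open labelings. The *exponent of $\mathcal F$* is
$$a(\mathcal F)=\max\{a(\pi):\mathcal F\text{ shatters }\pi\}.$$

Every class shatters the empty pattern, whose exponent is $0$. Shattering $\{(J,J)\}$ means containing arbitrarily large cubes $J^n$. Shattering $\{(\{1\},\{1,2\})\}$ means containing arbitrarily large stars whose center is labeled $1$ everywhere.

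**Theorem B** (Characterization). *Let $a=a(\mathcal F)$. There are $\kappa\in(0,1/2)$, depending only on $(\boldsymbol w,\boldsymbol z)$, and $C$, depending also on $\mathcal F$, such that the following holds for all $\epsilon,\delta\in(0,\kappa]$.*

- **If $a=0$, no slack is needed:** *$m_{\mathcal F}(0,\delta)\le C\ln(1/\delta)$.*
- **If $0<a\le2$, the rate is $\epsilon^{-a}$:**
$$\kappa\,\frac{\ln(1/\delta)}{\epsilon^{a}}\ \le\ m_{\mathcal F}(\epsilon,\delta)\ \le\ C\left(\frac{\ln(1/\delta)}{\epsilon^{a}}+\frac{\ln^2(1/\epsilon)}{\epsilon^{\min\{a,1\}}}\right),$$
*where for $a<1$ the lower bound assumes $\delta\le\epsilon^2$.*
- **If $a=\infty$, the guarantee is not achievable:** *$m_{\mathcal F}(\epsilon,\delta)=\infty$.*

The bounds match up to constants for $a>1$, and up to logarithms otherwise. Some restriction on $\delta$ is necessary for $a<1$ (Proposition 13). We do not classify the rates in that range at fixed $\delta$, and we do not optimize $C$.

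### 2.3 Thresholds for the exponent

There are finitely many patterns. Let $0=a_1<\dots<a_\tau\le2$ be their finite exponents, and put $a_{\tau+1}=\infty$.

**Theorem C** (Boosting the exponent). *For each $n\le\tau$, both claims hold.*

- **Beating $a_{n+1}$ once gives $a_n$:** *suppose that $m_{\mathcal F}(\epsilon_0,\delta_0)<\kappa\,\epsilon_0^{-a_{n+1}}\ln(1/\delta_0)$ for one pair $\epsilon_0,\delta_0\in(0,\kappa]$, with $\delta_0\le\epsilon_0^2$ if $a_{n+1}<1$. Then $a(\mathcal F)\le a_n$.*
- **It gives no more:** *some class has exponent exactly $a_n$.*

This is a statement about sample complexity. The improved learner uses knowledge of $\mathcal F$ and need not be efficient. The thresholds simplify in three cases.

**Proposition 5.**

1. *For a single cost, $a(\mathcal F)\in\{0,1,\infty\}$.*
2. *Let $\mathcal Y=\{-1,+1\}$, let the two costs count false positives and false negatives, and let $z_+,z_->0$ satisfy $\sqrt{z_+}+\sqrt{z_-}=1$. Then $a(\mathcal F)=0$ if $\mathcal F$ has finite VC dimension, and $a(\mathcal F)=2$ otherwise.*
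3. *If $a(\mathcal F)>1$, then $a(\mathcal F)$ is attained by a shattered pattern of the form $\{(J,J)\}$.*

The guarantees in item 2 are coin-attainable, so they lie on the trivial side of the dichotomy of Bressan et al. (2025a). Yet meeting one with $o(\epsilon^{-2})$ examples, at a small fixed $\delta$, implies PAC learnability.

## 3 Upper Bounds

A *nested list function* is a map $\mu(x)=(J(x),E(x))$ with $J(x)\subseteq E(x)\subseteq\mathcal Y$. Its pattern $\pi(\mu)$ is the set of its values with $|E(x)|\ge2$. It is *sound* if $f(x)\in E(x)$ for all $x\in\mathcal X$, and it *misses* $x$ if $f(x)\notin J(x)$. The main step is the following theorem, which does not involve the costs.

**Theorem 6** (Learning nested lists). *For every $\mathcal F$ there are a constant $C_{\mathcal F}$ and an algorithm that, from $m\ge2$ examples, outputs a sound $\mu$ such that $\mathcal F$ shatters $\pi(\mu)$. With probability at least $1-\delta$, the points missed by $\mu$ have mass at most $C_{\mathcal F}(\ln^2m+\ln(1/\delta))/m$.*

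We show that an unshattered pattern supplies weak tests, and then boost these tests to shorten the lists.

### 3.1 Weak tests from an unshattered pattern

Suppose $\mathcal F$ does not shatter $\pi$. Fix $n$ such that every frame $\varphi$ of size $n$ has a labeling that is not open, and fix one such labeling $\sigma^*(\varphi)$ for each frame. Let $N$ be the number of slots.

Let $S$ be a nonempty sample labeled by $f\in\mathcal F$. For each common state $(c,y)$, let $S_{c,y}$ be a nonempty set of sample points with label $y$. A *transversal* $u$ picks a point $u_{c,y}$ from each of these sets. Assume:

$(*)$ For every list $T$ of $N+1$ examples of $S$ and every minor $c\in\pi$, some $x\in\mathcal X$ has $E_c\subseteq\mathcal F_T(x)$.

Lists may contain repetitions. Note that $(*)$ implies $N\ge1$, since otherwise a frame anchored in $S$ would have only open labelings. We use two kinds of *tests*.

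- A *cutting test* is given by a list $T$ of $N$ examples of $S$ and a common state $(c,y)$. Its payoff on $u$ is $\mathbb I\{E_c\not\subseteq\mathcal F_T(u_{c,y})\}$.
- A *separating test* is given by a frame built from $S$ with one slot $j$ left empty, a labeling $\sigma$, and labels $y,y'\in J_c$, where $c=c(j)$. Let $g(x)$ indicate that $\sigma^*$ returns $\sigma$ when $x$ fills the empty slot. The payoff is $g(u_{c,y'})-g(u_{c,y})$.

Each test is described by $N$ examples and $O(1)$ bits.

**Lemma 7.** *For every distribution $\nu$ on transversals, some test has expected payoff at least $\gamma=k^{-N}/(2N)$.*

*Proof.* Fix $y_c\in J_c$ for each major $c$. Draw independently a uniform labeling $\sigma$ and transversals $u^1,\dots,u^N\sim\nu$. For $0\le j\le N$, define a frame $\varphi_j$ anchored at the first example of $S$. Its slot $i$, of type $c$, holds $u^i_{c,\sigma_i}$ if $i\le j$ and $u^i_{c,y_c}$ if $i>j$. Put $\beta_j=\Pr[\sigma^*(\varphi_j)=\sigma]$.

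The frame $\varphi_0$ is independent of $\sigma$, so $\beta_0\ge k^{-N}$. On $\varphi_N$ the labeling $\sigma$ agrees with $f$. It therefore satisfies condition 1 of Definition 4, and also condition 3 by $(*)$. Let $\chi_j$ be the probability that it violates condition 2 at slot $j$. Since $\sigma^*(\varphi_N)$ is not open, $\beta_N\le\sum_j\chi_j$. Hence
$$k^{-N}\le\sum_{j=1}^N(\beta_{j-1}-\beta_j)+\sum_{j=1}^N\chi_j,$$
and one of these $2N$ terms is at least $\gamma$.

Condition on $\sigma$ and $(u^i)_{i\ne j}$. This expresses $\beta_{j-1}-\beta_j$ as an average of expected payoffs of separating tests on $u^j\sim\nu$. It expresses $\chi_j$ as such an average for cutting tests. The claim follows. ∎

### 3.2 Boosting the tests

The *size* of a pair $(J,E)$ is $|J|+|E|$.

**Lemma 8.** *Let $\mu$ be sound and miss no point of a sample $S$ of size $m\ge2$. Suppose $\mathcal F$ does not shatter $\pi(\mu)$. Then for some $c\in\pi(\mu)$, the value at every point of $\mu^{-1}(c)$ can be replaced by a pair of smaller size, so that the result is sound and misses no point of $S$. The replacement is described by $O(\ln m)$ examples of $S$ and $O(\ln m)$ bits.*

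*Proof.* Apply Section 3.1 to $\pi=\pi(\mu)$, with $S_{c,y}$ the sample points in $\mu^{-1}(c)$ that have label $y$. If $S_{c,y}$ is empty for some common $(c,y)$, delete $y$ from the inner list on $\mu^{-1}(c)$. If $(*)$ fails for some $T$ and $c$, intersect both lists with $\mathcal F_T(x)$ on $\mu^{-1}(c)$. This shortens the outer list, and it is safe because $f(x)\in\mathcal F_T(x)$.

Otherwise Lemma 7 applies. By the minimax theorem, some distribution on tests has expected payoff at least $\gamma$ on every transversal. Payoffs lie in $[-1,1]$, and there are at most $m^d$ transversals. By Hoeffding's inequality and a union bound, there are $O(d\gamma^{-2}\ln m)$ tests whose total payoff is positive on every transversal.

The separating tests among them contribute $\sum_{c,y}G_{c,y}(u_{c,y})$, where each test adds its function $g$ to $G_{c,y'}$ and subtracts it from $G_{c,y}$. Thus
$$\sum_{y\in J_c}G_{c,y}(x)=0\qquad\text{for all major }c\text{ and all }x\in\mathcal X.\tag{1}$$
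Let $T$ collect the examples used by the cutting tests. Call $x\in\mu^{-1}(c)$ *cut* if $E_c\not\subseteq\mathcal F_T(x)$, and put
$$b_{c,y}=\min\{G_{c,y}(x):x\in S_{c,y}\text{ is not cut}\},\qquad\min\emptyset=+\infty.$$

Some major $c$ has $\sum_{y\in J_c}b_{c,y}>0$. This is clear if some $b_{c,y}$ is infinite. If all are finite, the minimizers form a transversal on which every chosen cutting test pays $0$. Its total payoff is then $\sum_{c,y}b_{c,y}$, which must be positive.

For this $c$, replace the value at $x\in\mu^{-1}(c)$ by
$$\begin{cases}\big(J_c\cap\mathcal F_T(x),\ E_c\cap\mathcal F_T(x)\big)&\text{if }x\text{ is cut},\\ \big(\{y\in J_c:G_{c,y}(x)\ge b_{c,y}\},\ E_c\big)&\text{otherwise.}\end{cases}$$
The first case shortens the outer list. The second shortens the inner list, by (1). Soundness is preserved, and no sample point is missed, by the definition of $b_{c,y}$. The description consists of $c$, the tests, and the values $b_{c,y}$, each of which is $\infty$ or an integer of magnitude $O(\ln m)$. ∎

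*Proof of Theorem 6.* Start from $\mu\equiv(\mathcal Y,\mathcal Y)$ and apply Lemma 8 until $\pi(\mu)$ is shattered. Number the types in nondecreasing order of size. Each step removes one type and introduces only types with smaller numbers, so it decreases $\sum_{c\in\pi(\mu)}2^{\mathrm{number}(c)}$. The number of steps is therefore bounded in terms of $k$.

The output is determined by $\ell=O(\ln m)$ examples and $O(\ln m)$ bits, so there are $e^{O(\ln^2m)}$ choices of indices and bits. For a fixed choice, the decoded function is independent of the other examples. The probability that it misses mass more than $\xi$, yet misses none of those examples, is at most $e^{-\xi(m-\ell)}$. A union bound proves the claim for $m\ge2\ell$. For smaller $m$ the claim is vacuous once $C_{\mathcal F}$ is large. ∎

### 3.3 Turning nested lists into a predictor

**Lemma 9.** *Let $\mu$ be sound, have $\pi(\mu)\subseteq\pi$, and miss mass at most $\xi$. For $s>0$, from $\lceil(d/s)\ln(2d/\delta)\rceil$ fresh examples one can construct a predictor whose excess, with probability at least $1-\delta$, is at most*
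$$\min\{\rho_\pi(s)+\xi,\ \rho_\pi(2s+4\xi)\}.$$

*Proof.* Give $x$ the state $(\mu(x),f(x))$ if $|E(x)|\ge2$, and $\star$ otherwise. Let $Q$ be the law of the state. Let $Q'$ be its law after all rare states are renamed $\star$, so that $\mathrm{TV}(Q,Q')\le\xi$. Let $Q_0\in\Delta_{\Omega^\circ}$ be the empirical version of $Q'$ on the $m$ fresh examples.

The Chernoff bound and the inequality $\mathrm{KL}\ge H^2$ give, for each state $o$,
$$\Pr\big[(\sqrt{Q_0(o)}-\sqrt{Q'(o)})^2>s/d\big]\le2e^{-ms/d}.$$
So with probability at least $1-\delta$ we have $H^2(Q',Q_0)\le s$, and hence $H^2(Q,Q_0)\le2s+4\xi$.

Choose $P$ optimally in Definition 2 for the center $Q_0$. Radius $s$ gives $e(P,Q)\le\rho_\pi(s)+\xi$, and radius $2s+4\xi$ gives $e(P,Q)\le\rho_\pi(2s+4\xi)$. Use the radius with the better bound. Predict the unique label of $E(x)$ if $|E(x)|=1$, and use the die $p_{\mu(x)}$ otherwise. The excess is at most $e(P,Q)$. ∎

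*Proof of the upper bounds in Theorem B.* Theorem 6 achieves missed mass $\xi$ with $O((\ln^2(1/\xi)+\ln(1/\delta))/\xi)$ examples. Follow it with Lemma 9, using $\delta/2$ in each stage.

If $a=0$, take $\xi=s$ to be a constant with $\rho_\pi(6s)=0$ for all shattered $\pi$. If $0<a\le2$, there is $C_1\ge1$ with $\rho_\pi(s)\le C_1s^{1/a}$ for all $s$ and all shattered $\pi$. For $a\ge1$, take $\xi=\epsilon/2$ and $s=(\epsilon/(2C_1))^a$. For $a<1$, take $\xi=s=(\epsilon/C_1)^a/6$. ∎

## 4 Lower Bounds

We now show that a shattered pattern forces every learner to play the game of Definition 2.

**Theorem 10.** *Suppose $\mathcal F$ shatters $\pi$, $0<s\le1/(256d^4)$, and $\rho_\pi(s)>4\epsilon>0$. Put $\theta=1$ if $J_c=E_c$ for every major $c\in\pi$, and $\theta=\min\{1,\epsilon/s\}$ otherwise. Then*
$$m_{\mathcal F}(\epsilon,\delta)\ \ge\ \frac1{144\,d^3s}\,\ln\frac{\theta^2}{4^{d+2}\,\delta}.$$

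Shattering allows only one rare label at a time. We therefore first replace the Hellinger ball by finitely many distributions of that kind.

**Lemma 11.** *Let $Q_0\in\Delta_{\Omega^\circ}$ and $0<s\le1/(256d^4)$. There are $R\in\Delta_{\Omega^\circ}$ and $Q_1,\dots,Q_M\in\Delta_\Omega$, with $M\le2^d$, such that:*

1. *every $Q$ with $H^2(Q,Q_0)\le s$ is a convex combination of $Q_1,\dots,Q_M$;*
2. *each $Q_j$ charges at most one rare state, and gives it mass $s$;*
3. *$\chi^2(R\,\|\,Q_j)=\sum_o(R(o)-Q_j(o))^2/Q_j(o)\le144d^3s$, with $0/0=0$.*

*Proof.* Pick a state $o^*$ with $Q_0(o^*)\ge1/d$. For every other common state $o$, put
$$l_o=(\sqrt{Q_0(o)}-\sqrt s)_+^2,\qquad u_o=(\sqrt{Q_0(o)}+\sqrt s)^2.$$
Then $u_o-l_o\le4\sqrt{su_o}\le8\sqrt s$. Consider the polytope of vectors of total mass $1$ whose common coordinates $o\ne o^*$ lie in $[l_o,u_o]$, and whose rare coordinates are nonnegative with sum at most $s$. It contains the Hellinger ball.

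Two points of the polytope differ at $o^*$ by at most $8d\sqrt s\le1/(2d)$. So every point has mass at least $1/(2d)$ there, and is a distribution. The polytope is a product of a box and a simplex. Its at most $2^d$ vertices $Q_j$ satisfy items 1 and 2.

Let $R$ be the vertex with coordinates $l_o$ and no rare mass. In item 3, a common state $o\ne o^*$ contributes at most $(u_o-l_o)^2/u_o\le16s$. A rare state contributes at most $s$, and $o^*$ contributes at most $2d\cdot64d^2s$. The total is at most $144d^3s$. ∎

*Proof of Theorem 10.* Choose $Q_0$ whose value in Definition 2 exceeds $4\epsilon$, and apply Lemma 11. Suppose an algorithm achieves $(\epsilon,\delta)$ with $m$ examples.

*The instances.* Take a frame of size $(k+1)L$ with only open labelings, where $L$ is large. Its points are distinct, by condition 2 and $|E_c|\ge2$. For each major $c$, choose among the points of type $c$ uniformly random disjoint blocks of size $L$: one block $B_{c,y}$ for each $y\in J_c$, and a spare block $B_c$. Let $\sigma$ label $B_{c,y}$ by $y$, and label the remaining points of type $c$ by a fixed element of $J_c$.

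For major $c$, draw $x_c$ uniformly from $B_c$. For minor $c$, let $x_c$ be a point given by condition 3 for $\sigma$. Convert states to examples as follows:

- $\star$ becomes the anchor;
- a common state $(c,y)$ becomes a uniform point of $B_{c,y}$, labeled $y$;
- a rare state $(c,y)$ becomes $(x_c,y)$.

Let $\mathcal D_Q$ be the image of $Q$ under this conversion. Since $\sigma$ is open and $Q_j$ charges at most one rare state, each $\mathcal D_{Q_j}$ is consistent with a member of $\mathcal F$.

Run the algorithm on $m$ examples from $\mathcal D_R$, and let $h$ be its output. Let $A_j$ be the event that $h$ has excess greater than $\epsilon$ under $\mathcal D_{Q_j}$.

*Each $A_j$ is unlikely.* Fix the blocks and the points $x_c$. If the sample came from $\mathcal D_{Q_j}$, then $A_j$ would have probability at most $\delta$. Cauchy–Schwarz, applied to the likelihood ratio of the $m$ sampled states, gives
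$$\Pr[A_j]\le\sqrt{\delta\,(1+\chi^2(R\,\|\,Q_j))^m}\le\sqrt{\delta\,e^{144d^3sm}}.\tag{2}$$

*Some $A_j$ is likely.* Let $p_{c,y}$ be the average of $h$ over $B_{c,y}$. Let $p_c$ be the average of $h$ over $B_c$ for major $c$, and $p_c=h(x_c)$ for minor $c$.

Condition on the sample and the algorithm's coins, which fixes $h$. The unseen part of each block of type $c$ is then a uniform subset, of a fixed size at least $L-m$, of the unseen points of type $c$. By Chebyshev's inequality, for $L$ large enough, with probability at least $1/2$,
$$\|p_{c,y}-p_c\|_1\le\epsilon\qquad\text{for all common }(c,y).\tag{3}$$

Now also fix blocks satisfying (3). Each major $x_c$ is still uniform in $B_c$, since $R$ has no rare mass. By the choice of $Q_0$ and the convexity of $e(P,\cdot)$, there are $i$ and $j$ with
$$\sum_{(c,y)}Q_j(c,y)\,w_i(p_c,y)>z_i+4\epsilon.$$
Compare this sum with the $w_i$-loss of $h$ under $\mathcal D_{Q_j}$. The anchor adds a nonnegative term. Replacing $p_c$ by $p_{c,y}$ at the common states lowers the sum by at most $\epsilon$. It remains to replace $p_c$ by $h(x_c)$ at the rare state $(c,y)$ charged by $Q_j$, if there is one.

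For minor $c$ this changes nothing. For major $c$, the variable $Z=w_i(h(x_c),y)-w_i(p_c,y)$ has mean $0$ and is at most $1$. Hence $\Pr[Z\ge-\theta]\ge\theta/(1+\theta)\ge\theta/2$, and on this event the sum drops by at most $s\theta\le\epsilon$.

In every case $A_j$ has conditional probability at least $\theta/2$. Thus $\Pr[\bigcup_jA_j]\ge\theta/4$. With (2), this gives $\theta/4\le2^d\sqrt{\delta e^{144d^3sm}}$, which is the claim. ∎

*Proof of the lower bounds in Theorem B.* Take a shattered $\pi$ with $a(\pi)=a$. If $a=\infty$, choose $\kappa<\min\{\rho_\pi(0)/4,\,4^{-d-2}\}$ and let $s\to0$ in Theorem 10.

If $0<a\le2$, take $s=K\epsilon^a$ for a large constant $K\ge1$. Theorem 10 then applies for all small $\epsilon$. For $a\ge1$ we have $\theta\ge1/K$. For $a<1$ and $\delta\le\epsilon^2$ we have $\theta^2\ge\epsilon^{2(1-a)}/K^2\ge\delta^{1-a}/K^2$. In both cases the logarithm is at least $\frac12\min\{a,1\}\ln(1/\delta)$ for small $\delta$. All constants depend only on $\pi$ and $(\boldsymbol w,\boldsymbol z)$, and there are finitely many patterns. ∎

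*Proof of Theorem C.* The first claim is the contrapositive of these lower bounds.

For the second, take $\pi$ with $a(\pi)=a_n$. Let the domain be the disjoint union of a point $x_0$ and sets $\mathcal X_c$ for $c\in\pi$, where $\mathcal X_c$ is infinite for major $c$ and a singleton for minor $c$. Let $\mathcal F_\pi$ contain every $f$ with $f(x_0)=1$ that, for each $c$, maps $\mathcal X_c$ into $E_c$ and labels at most one of its points outside $J_c$. This class shatters $\pi$, so $a(\mathcal F_\pi)\ge a_n$.

Conversely, set $\mu=c$ on $\mathcal X_c$, but give $x_0$ and each sampled point both lists $\{f(x)\}$. Then $\mu$ is sound and $\pi(\mu)\subseteq\pi$. It can miss only the at most $|\pi|$ exceptional points of $f$, and only if they are unsampled. So $O(\ln(1/\delta)/\xi)$ examples give missed mass at most $\xi$. The choices of $\xi$ and $s$ in Section 3.3 yield $m_{\mathcal F_\pi}(\epsilon,\delta)=O(\epsilon^{-a_n}\ln(1/\delta))$. Theorem B at $\delta=\epsilon^2$ now gives $a(\mathcal F_\pi)\le a_n$. ∎

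## 5 Computing Exponents

### 5.1 Proof of Theorem A

Let $\pi=\{(\mathcal Y,\mathcal Y)\}$, which $\mathcal Y^{\mathbb N}$ shatters. It suffices to find a guarantee with $a(\pi)=a$. The upper bound then follows from Lemma 9 with $\mu\equiv(\mathcal Y,\mathcal Y)$ and $\xi=0$, and the lower bound from Theorem 10 with $\theta=1$. Moreover, $\rho_\pi(0)=0$ means that every label distribution has a die meeting all the limits. By the minimax theorem, each scalarization is then met by one fixed die.

The case $a=2$ is given by the proof of Proposition 5(2) below. Otherwise write $a=2(n-\ell)/n$ with integers $1\le\ell<n$, and put $b=2/a=1+\ell/(n-\ell)$. Note that $b\le\ell+1\le n$.

We build a game with one unknown bias $t$. Misjudging $t$ by $\eta$ will cost about $\eta t^\ell$, against an allowance of about $t^n$. The worst $t$ then leaves an excess of order $\eta^b$. The powers of $t$ come from chains of bilinear constraints.

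Let $v=(U_1,\dots,U_\ell,L_1,\dots,L_n,G)$ and $U_0=L_0=1$. Let $\phi_i(v,t)$ range over the $r=\ell+n+2$ functions
$$tU_{j-1}-U_j\ \ (1\le j\le\ell),\qquad L_j-tL_{j-1}\ \ (1\le j\le n),\qquad\pm(tU_\ell-G)-L_n.$$
Each is affine in $v$ and affine in $t$.

**Lemma 12.** *For all small $\eta>0$:*

1. *For every interval $[\alpha,\beta]\subseteq[-1,1]$ of length at most $\eta$, some $v\in[-1,1]^{\ell+n+1}$ has $\phi_i(v,t)\le O(\eta^b)$ for all $i$ and all $t\in[\alpha,\beta]$.*
2. *With $t_0=(\eta/3)^{1/(n-\ell)}$, every $v\in\mathbb R^{\ell+n+1}$ has $\phi_i(v,t)\ge(\eta/3)^b/8$ for some $i$ and some $t\in\{t_0,t_0+\eta\}$.*

*Proof.* For item 1, each choice below makes the first two families of functions nonpositive, so we bound only the last pair.

- If $\beta\le0$, take $L_1=-1$ and all other variables $0$. The last pair equals $0$.
- If $\alpha<0<\beta$, take $U_j=\eta^j$, $L_j=-\eta^j$ for $j\ge1$, and $G=0$. The last pair is at most $\eta^{\ell+1}+\eta^n\le2\eta^b$.
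- If $\alpha\ge0$, take $U_j=\beta^j$, $L_j=\alpha^j$ and $G=\alpha\beta^\ell$. The last pair is at most $\eta\beta^\ell-\alpha^n$. For $\alpha\le\eta$ this is at most $2^\ell\eta^{\ell+1}$. For $\alpha>\eta$ it is at most $\alpha^\ell(2^\ell\eta-\alpha^{n-\ell})$. This is positive only if $\alpha<(2^\ell\eta)^{1/(n-\ell)}$, and then it is $O(\eta^b)$.

For item 2, suppose all the functions are at most $\Lambda\ge0$ at both values of $t$. Since $t_0\le1/2$, induction along the two chains gives $U_\ell\ge t_0^\ell-2\Lambda$ and $L_n\le t_0^n+2\Lambda$. Adding the "$+$" function at $t_0+\eta$ to the "$-$" function at $t_0$ gives $\eta U_\ell\le2L_n+2\Lambda$. As $\eta t_0^\ell=3t_0^n$, we get $3t_0^n-2\Lambda\le2t_0^n+6\Lambda$. Hence $\Lambda\ge t_0^n/8=(\eta/3)^b/8$. ∎

Now fix a simplex containing $[-1,1]^{\ell+n+1}$. The labels are its vertices, called *actions*, together with $-1$ and $+1$, so $k=\ell+n+4$. For an action $v$ and $y\in\{-1,+1\}$, set
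$$w_i(v,y)=\tfrac18+\zeta\,\phi_i(v,y),\qquad w_i(-y,y)=1,\qquad z_i=\tfrac18,$$
where $\zeta>0$ is small enough that every $w_i(v,y)$ lies in $[0,1/4]$. All other entries are $0$.

Suppose $Q$ gives the labels $\pm1$ total mass $\lambda$ and conditional mean $t$. A die on actions with mean $v$ then has $i$-th loss $\lambda(\frac18+\zeta\phi_i(v,t))$, which is at most $\lambda/4$.

For the upper bound on $\rho_\pi(s)$, let $s$ be small. If the center $Q_0$ has $\lambda\le1/3$, then its whole ball has $\lambda\le1/2$, and any action meets the limits. Otherwise $t$ varies over an interval of length $O(\sqrt s)$ on the ball. Lemma 12(1) then gives $\rho_\pi(s)=O(s^{b/2})$.

For the lower bound, take the distributions on $\pm1$ with means $t_0$ and $t_0+\eta$, the first as center. For small $\eta$ both means are at most $1/2$, and their squared Hellinger distance is at most $2\eta^2$. Under either one, predicting $\pm1$ costs at least $1/4$, so we may restrict to dice on actions. Lemma 12(2) gives $\rho_\pi(2\eta^2)\ge\zeta(\eta/3)^b/8$. Therefore $\rho_\pi(s)=\Theta(s^{b/2})=\Theta(s^{1/a})$. ∎

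### 5.2 Proof of Proposition 5

*First item.* With one cost the payoff is bilinear, and Hellinger balls are convex. So the minimum and maximum in Definition 2 can be exchanged. Let $\psi(t)$ be the maximum of
$$\sum_{c\in\pi}\min_{\hat y\in\mathcal Y}\sum_{y\in E_c}Q(c,y)\,w(\hat y,y)-z$$
over all $Q$ with rare mass at most $t$. The union of the balls contains every $Q$ with rare mass at most $s/2$, and none with rare mass above $s$. Thus $\psi(s/2)_+\le\rho_\pi(s)\le\psi(s)_+$. The function $\psi$ is the value of a linear program with $t$ on the right-hand side, so it is continuous and piecewise linear. Hence $a(\pi)\in\{0,1,\infty\}$.

*Second item.* If the VC dimension is finite, PAC learning to error $\min\{z_+,z_-\}$ meets the limits with $O(\ln(1/\delta))$ examples. Theorem B then gives $a(\mathcal F)=0$.

Otherwise $\mathcal F$ shatters $\pi=\{(\mathcal Y,\mathcal Y)\}$. Bressan et al. (2025a) show that limits with $\sqrt{z_+}+\sqrt{z_-}\ge1$ are achievable for every class, so $a(\mathcal F)\le2$. Put $\beta=\sqrt{z_+}$, and let the center give the labels $-1,+1$ masses $\beta,1-\beta$. A coin that predicts $+1$ with probability at least $\beta$ exceeds $z_+$ by at least $\beta\eta$ when $-1$ has mass $\beta+\eta$. Any other coin exceeds $z_-$ by at least $(1-\beta)\eta$ when that mass is $\beta-\eta$. Both distributions are within squared Hellinger distance $O(\eta^2)$ of the center, so $a(\pi)\ge2$.

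*Third item.* Let $a'$ be the maximum of $1$ and the exponents of the shattered patterns $\{(J,J)\}$. We may assume $a'<\infty$. We show that $\rho_\pi(s)=O(s^{1/a'})$ for each shattered $\pi$. Note that $\{(J_c,J_c)\}$ is shattered whenever $c\in\pi$ and $|J_c|\ge2$.

Given $Q_0$, let $\lambda_c$ be the mass of the common states of type $c$, and $q_c$ their conditional law. Let $p_c$ be optimal for $\{(J_c,J_c)\}$ with center $q_c$ and radius $4s/\lambda_c$. If $J_c=\{y\}$, predict $y$ instead, and if $\lambda_c=0$, use any die.

For $Q$ in the ball, define $\lambda'_c$ and $q'_c$ in the same way. From $\|\sqrt{\lambda_c'q_c'}-\sqrt{\lambda_cq_c}\|_2\le\sqrt s$ we get $\lambda_c'\le2\lambda_c+2s$ and, when both masses are positive, $H^2(q_c',q_c)\le4s/\lambda_c$. The rare mass of $Q$ is at most $s$. Since $z_i\ge0$ and $a'\ge1$,
$$e(P,Q)\le s+\sum_c(2\lambda_c+2s)\min\big\{1,\ O\big((s/\lambda_c)^{1/a'}\big)\big\}=O(s^{1/a'}).\qquad\blacksquare$$

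### 5.3 The role of the confidence

**Proposition 13.** *Some guarantee and class have $a(\mathcal F)\ge1/2$, and yet $m_{\mathcal F}(0,\delta)<\infty$ for every $\delta>0$.*

*Proof.* Let $k=6$ and $\pi=\{(\{1,2,3\},\{1,2,3,4\})\}$, and take the class $\mathcal F_\pi$ from the proof of Theorem C. Call the prediction $6$ an *alarm*. For $\hat y\in\{5,6\}$ and $y\le4$, write $A=\mathbb I\{\hat y=6\}$ and set
$$8w_1(\hat y,y)=1+\mathbb I\{y=3\}-A,\qquad8w_2(\hat y,y)=1-\mathbb I\{y=3\}+A\cdot\mathbb I\{y=4\}.$$
All other off-diagonal entries are $1$, and $z_1=z_2=1/8$.

Center the ball at the uniform distribution on $\{1,2\}$, and move mass $s/2$ evenly from these labels to label $3$, or to label $4$. Predictions in $[4]$ cost at least $1/2$ and can be ignored. A die with alarm probability $p$ has excess at least $\frac18\max\{s/2-p,\ ps/2\}\ge s^2/64$ on one of the two distributions. Hence $a(\mathcal F_\pi)\ge1/2$.

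Now fix $\delta\in(0,1)$ and put $\beta=\delta/4$. Draw enough examples that, with probability $1-\beta$, every unseen point has mass at most $\beta^2/8$. Count $x_0$ as seen, and predict seen points correctly. Let $\lambda$ be the unseen mass and $t$ the part of it labeled $3$. With a second sample, estimate $t$ within $\beta/8$, with probability $1-\beta$.

If the estimate is at least $\beta/4$, raise an alarm on all unseen points. The first limit holds since $t\le1$. The second holds since at most one point has label $4$, and its unseen mass is at most $\beta^2/8\le t$.

Otherwise $t\le3\beta/8$. At training time, mark each unseen point independently with probability $\beta$. Raise an alarm on marked points and predict $5$ on the other unseen points. With probability at least $1-\beta$, no point with label $4$ is marked, and the second limit holds. By Chebyshev's inequality, with probability at least $1-\beta$ the marked mass is at least $\beta\lambda-\beta/2$. The first loss is then at most $\frac18((1-\beta)\lambda+t+\beta/2)\le\frac18$. The total failure probability is at most $\delta$. ∎

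## References

- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.
- M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Of dice and games: A theory of generalized boosting. COLT, 2025a. arXiv:2412.08012.
- The same authors. A fine-grained characterization of PAC learnability. COLT, PMLR 291:641–676, 2025b.
- The same authors. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.
- N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. NeurIPS, 2023.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
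- J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Mannor, V. Perchet. Approachability, fast and slow. COLT, 2013.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.
- A. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

## A Related Work

**Generalized boosting.** The model, the dice games, and the plan of learning lists and then rolling one die per list come from Bressan et al. (2025a), building on Brukhim et al. (2023). The combinatorial characterization of achievability, which in our terms separates finite from infinite $a(\mathcal F)$, is due to Bressan et al. (2025b). Our contribution is the value of the exponent when it is finite. Bressan et al. (2026) extend the binary boostability dichotomy to sets of guarantees, and Pabbaraju (2026) studies optimal sample complexity for ordinary multiclass and list learning. We know of no earlier classification of the rates in the multi-objective model. Mannor and Perchet (2013) study fast and slow rates in Blackwell approachability, which concerns repeated play against an adversary and involves no concept class.

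**Reliable learning.** Outer lists that never err are in the spirit of reliable and one-sided learning (Rivest and Sloan, 1988; Kivinen, 1995). Condition 2 of Definition 4 is modeled on the stars of Hanneke and Yang (2015).

**Tools.** Describing rates by a Hellinger modulus goes back to Le Cam's testing method and to Donoho and Liu (1991). Lemma 7 combines the hybrid argument (Yao, 1982) with learning from forbidden labelings, as in Bousquet et al. (2021). The minimax and sampling step of Lemma 8 follows Moran and Yehudayoff (2016), and the generalization argument is that of Littlestone and Warmuth (1986).
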